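\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof of the matrix splitting-based fixed-point
iteration method for the vertical nonlinear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wang and Mu for their
fixed-point iteration (FPI) method for the vertical nonlinear complementarity
problem (VNCP). On the whole parameter range of that theorem, one step of the
method is a contraction in an explicit weighted sum norm. The proof uses only the
triangle inequality and Banach's fixed-point theorem. The same estimate shows that
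the solution exists and is unique, and it gives a computable bound on the number
of iterations.
\end{abstract}

\section{Introduction}\label{sec1}

Given $A,B\in\R^{n\times n}$ and maps $\phi,\psi:\R^n\to\R^n$, the vertical
nonlinear complementarity problem (VNCP) asks for $x\in\R^n$ with
\begin{equation}\label{vncp}
u(x):=Ax+\phi(x)\ge0,\qquad v(x):=Bx+\psi(x)\ge0,\qquad u(x)^Tv(x)=0.
\end{equation}
Modulus-based matrix splitting methods for \eqref{vncp} were developed by Xie,
Yang and Xu \cite{XYX} and by Fu, Wu and Li \cite{FWL}.

Wang and Mu \cite{WM} took the modulus term in the equation of \cite{FWL} as a
second unknown and relaxed its update with a parameter $\tau$. This is the
fixed-point iteration (FPI) method. Their main result \cite[Theorem 3.1]{WM} gives
an interval of values of $\tau$ for which it converges. The proof bounds the two
errors by means of a nonnegative $2\times2$ matrix, computes its characteristic
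polynomial, applies Young's criterion for the roots of a quadratic, and solves the
resulting inequalities separately for $\tau\le1$ and $\tau>1$. It starts from a
solution $x^*$, whose existence is taken for granted. Their second argument
\cite[Theorem 3.2]{WM} avoids eigenvalues by using a weighted maximum norm, but it
reaches only a strictly smaller interval.

Iterations of this form were studied earlier for absolute value equations by Ke
\cite{Ke} and by Song and Song \cite{SS}. In that setting, Li, Chen and Han
\cite[Theorem 1]{LCH} also obtain unique solvability. They supplement the
eigenvalue computation with a Neumann series argument for existence and a separate
argument for uniqueness. For Ke's method, which has no splitting, the $2\times2$
matrix is triangular and its spectral radius can be read off
\cite[Theorem 4.1]{LLCH}. For the VNCP the matrix is not triangular.

We follow the idea of a weighted norm, but use a sum in place of the maximum and
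let the weight depend on $\tau$. Weighted norms are a classical tool for coupled
contractions and nonnegative matrices; see \cite{OR,BP} for background, and
\cite{KMSNZ} for weighted sums in small-gain theory. Ke and Ma \cite{KM} used a
parameter-dependent Euclidean norm for an SOR-like method. What we add is a
particular weight for which the contraction condition is just the hypothesis of
the theorem. This has three consequences.
\begin{enumerate}
\item Theorem 3.1 of \cite{WM} follows on its full interval from one chain of
three inequalities. No comparison matrix, eigenvalue or root criterion is needed.
\item Existence and uniqueness of the solution follow from the same chain.
\item The contraction factor is explicit, so the number of iterations can be
bounded on the full interval.
\end{enumerate}

Section \ref{sec2} recalls the method and identifies its fixed points. Section
\ref{sec3} contains the convergence proof. Section \ref{sec4} evaluates the
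constants in an example, and Section \ref{sec5} concludes.

\section{The fixed point iteration method for the VNCP}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Absolute
values, minima and inequalities of vectors are taken componentwise. The triangle
inequality in each component gives $\||a|-|b|\|\le\|a-b\|$. Throughout, $\Omega$
is a diagonal matrix with positive diagonal entries.

The only result we use without proof is Banach's fixed-point theorem.

\begin{lemma}[see, e.g., \cite{OR}]\label{banach}
Let $\|\cdot\|_*$ be a norm on $\R^m$, let $0\le q<1$, and let $F:\R^m\to\R^m$
satisfy $\|F(z)-F(z')\|_*\le q\|z-z'\|_*$ for all $z,z'$. Then $F$ has exactly one
fixed point, and the iteration $z^{k+1}=F(z^k)$ converges to it from every $z^0$.
\end{lemma}

The next reformulation is from \cite{FWL}. We include its proof.

\begin{lemma}\label{modulus}
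A vector $x$ solves \eqref{vncp} if and only if
$u(x)+\Omega v(x)=|u(x)-\Omega v(x)|$.
\end{lemma}

\begin{proof}
The difference of the two sides is $2\min\{u(x),\Omega v(x)\}$. It vanishes
exactly when, for each $i$, both $u_i(x)$ and $v_i(x)$ are nonnegative and at
least one is zero. This is \eqref{vncp}.
\end{proof}

Let $A+\Omega B=M-N$ with $M$ nonsingular, and put
\[
f(x)=Nx-\phi(x)-\Omega\psi(x),\qquad
g(x)=|(A-\Omega B)x+\phi(x)-\Omega\psi(x)|.
\]
For $\tau>0$, the FPI method of \cite{WM} is $(x^{k+1},y^{k+1})=F(x^k,y^k)$, where
$F(x,y)=(x^+,y^+)$ is defined by
\begin{equation}\label{fpi}
\left\{\begin{aligned}
x^+&=M^{-1}\bigl(f(x)+y\bigr),\\
y^+&=(1-\tau)y+\tau g(x^+).
\end{aligned}\right.
\end{equation}
Its Jacobi, Gauss--Seidel and SOR versions correspond to the usual choices of $M$.

A pair $(x,y)$ is fixed by $F$ if and only if $Mx-f(x)=y=g(x)$. Since
$Mx-f(x)=u(x)+\Omega v(x)$ and $g(x)=|u(x)-\Omega v(x)|$, Lemma \ref{modulus}
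gives
\begin{equation}\label{fixed}
F(x,y)=(x,y)\quad\Longleftrightarrow\quad
x\text{ solves \eqref{vncp} and }y=g(x).
\end{equation}

\section{Convergence analysis}\label{sec3}

As in \cite{WM}, suppose that $\phi$ and $\psi$ are Lipschitz continuous on $\R^n$
with constants $L_1>0$ and $L_2>0$, and set
\[
\alpha=\|M^{-1}\|,\qquad
\beta=\|N\|+L_1+L_2\|\Omega\|,\qquad
\gamma=\|A-\Omega B\|+L_1+L_2\|\Omega\|.
\]
These numbers are positive. By the triangle inequality, $f$ is $\beta$-Lipschitz
and $g$ is $\gamma$-Lipschitz. The following is \cite[Theorem 3.1]{WM}, with
solvability included in the conclusion.

\begin{theorem}\label{main}
Suppose that
\begin{equation}\label{cond}
\alpha(\beta+\gamma)<1\qquad\text{and}\qquad
0<\tau<\frac{2(1-\alpha\beta)}{1-\alpha\beta+\alpha\gamma}.
\end{equation}
Then the VNCP \eqref{vncp} has exactly one solution $x^*$, and for all
$x^0,y^0\in\R^n$ the FPI iterates satisfy $x^k\to x^*$ and $y^k\to g(x^*)$.
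\end{theorem}

\begin{proof}
Condition \eqref{cond} gives $0<\tau<2$, and its two upper bounds rearrange to
\[
\alpha(\tau\beta+\tau\gamma)<\tau
\qquad\text{and}\qquad
\alpha\bigl((2-\tau)\beta+\tau\gamma\bigr)<2-\tau.
\]
Hence, with $t:=\min\{\tau,2-\tau\}=1-|1-\tau|\in(0,1]$, we have
\begin{equation}\label{pq}
p:=\alpha(t\beta+\tau\gamma)<t,
\qquad\text{so that}\qquad q:=1-t+p\in(0,1).
\end{equation}
Give $\R^n\times\R^n$ the norm
\[
\|(x,y)\|_*=t\beta\|x\|+\|y\|.
\]
Let $(\Delta x,\Delta y)$ be the difference of any two points, and
$(\Delta x^+,\Delta y^+)$ the difference of their images under $F$. Using the
second line of \eqref{fpi} and then the first, we get
\begin{equation}\label{chain}
\begin{aligned}
t\beta\|\Delta x^+\|+\|\Delta y^+\|
&\le(t\beta+\tau\gamma)\|\Delta x^+\|+(1-t)\|\Delta y\|\\
&\le p\bigl(\beta\|\Delta x\|+\|\Delta y\|\bigr)+(1-t)\|\Delta y\|\\
&\le q\bigl(t\beta\|\Delta x\|+\|\Delta y\|\bigr),
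\end{aligned}
\end{equation}
where the last step holds because $qt-p=(1-t)(t-p)\ge0$. Thus $F$ is a
contraction, and the theorem follows from Lemma \ref{banach} and \eqref{fixed}.
\end{proof}

\begin{remark}
The weight is easy to find. For the norm $w\beta\|x\|+\|y\|$ with $w>0$, the same
calculation shows that the coefficient of $\|\Delta x\|$ decreases if
$\alpha(w\beta+\tau\gamma)<w$, and that the coefficient of $\|\Delta y\|$
decreases if $\alpha(w\beta+\tau\gamma)<t$. Taking $w=t$ merges the two
requirements into $p<t$, that is,
\[
\tau\alpha\gamma<(1-\alpha\beta)(1-|1-\tau|).
\]
For absolute value equations, an inequality of this form is already one of the
convergence conditions of Song and Song \cite{SS}; see
\cite[Corollary 2 and Remark 2]{LCH}, where it comes from the root criterion.
\end{remark}

\begin{remark}\label{compare}
In the norm $\max\{\gamma\|x\|,\|y\|\}$, Theorem 3.2 of \cite{WM} gives the factor
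\[
q_\infty=\max\{\alpha(\beta+\gamma),\ |1-\tau|+\tau\alpha(\beta+\gamma)\},
\]
which is below $1$ only when $\tau<2/(1+\alpha(\beta+\gamma))$. Our factor is
\[
q=|1-\tau|+\tau\alpha(\beta+\gamma)-(\tau-t)\alpha\beta.
\]
So $q\le q_\infty$, with strict inequality when $\tau>1$. Both numbers bound the
effect of a single step, each in its own norm. The asymptotic convergence factor
may be smaller.
\end{remark}

The contraction also bounds the number of steps needed for a given accuracy. The
corresponding estimate in \cite[Theorem 3.3]{WM} is confined to the smaller
interval and involves the unknown initial error.

\begin{theorem}\label{steps}
Assume \eqref{cond}, let $t$ and $q$ be as in the proof of Theorem \ref{main}, and
put
\[
C=\frac{t\beta\|x^1-x^0\|+\|y^1-y^0\|}{t\beta(1-q)}.
\]
Then $\|x^k-x^*\|\le Cq^k$ for all $k\ge0$. In particular, if $C>0$ and
$\delta>0$, then $\|x^k-x^*\|<\delta$ whenever $k>\log_q(\delta/C)$.
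\end{theorem}

\begin{proof}
Write $z^k=(x^k,y^k)$ and $z^*=(x^*,g(x^*))$. By \eqref{chain},
\[
\|z^0-z^*\|_*\le\|z^0-z^1\|_*+q\|z^0-z^*\|_*,
\]
so $\|z^0-z^*\|_*\le t\beta C$. Applying \eqref{chain} $k$ times gives
$t\beta\|x^k-x^*\|\le\|z^k-z^*\|_*\le t\beta Cq^k$.
\end{proof}

\section{A numerical example}\label{sec4}

We evaluate the constants by hand for one problem; for computational tests of the
method, see \cite[Section 4]{WM}. The proofs above remain valid when
$\alpha,\beta,\gamma$ are replaced throughout by upper bounds.

\begin{example}
Let $P=\operatorname{tridiag}(1,0,1)\in\R^{m\times m}$, $n=m^2$, and
\[
A=12I_n-I_m\otimes P-P\otimes I_m,\qquad B=12I_n-I_m\otimes P.
\]
These are the matrices of \cite[Example 4.2]{WM} with $\mu_1=\mu_2=4$. Take
$\phi=\sin$ and $\psi=\cos$, acting componentwise, so that $L_1=L_2=1$. We choose
$\Omega=I_n$ (the experiments in \cite{WM} use $5I_n$) and the Jacobi splitting
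$M=24I_n$, $N=2I_m\otimes P+P\otimes I_m$.
\end{example}

Since $\|P\|\le2$, we may use $\alpha=1/24$, $\beta=8$ and $\gamma=4$. Then
$q_\infty<1$ for $0<\tau<4/3$, while $q<1$ on the whole interval $0<\tau<8/5$
given by \eqref{cond}. Table \ref{tab} lists some values, which are valid for
every $m$.

\begin{table}[ht]
\centering
\caption{The weight and the two factors of Remark \ref{compare}.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
$\tau$ & $1/2$ & $1$ & $4/3$ & $3/2$\\
\midrule
$t\beta$ & $4$ & $8$ & $16/3$ & $4$\\
$q$ & $3/4$ & $1/2$ & $7/9$ & $11/12$\\
$q_\infty$ & $3/4$ & $1/2$ & $1$ & $5/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}

Under the hypotheses of Wang and Mu, the FPI map is a contraction in the norm
$\min\{\tau,2-\tau\}\,\beta\|x\|+\|y\|$. Their convergence theorem, the unique
solvability of the VNCP and a bound on the number of iterations all follow from
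this fact. The contraction estimate uses only the Lipschitz constants of $f$ and
$g$, so it applies equally to any iteration of the form \eqref{fpi} whose
constants satisfy \eqref{cond}.

\end{document}
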